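# The Structure-Preserving Doubling Algorithm for Riccati Equations with Regular M-Matrices over Arbitrary Proper Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of the structure-preserving doubling algorithm for M-matrix Riccati equations rests on a Cayley parameter that makes the iterates monotone. We replace the nonnegative orthants by arbitrary proper cones, where no such parameter need exist. Assuming that the coefficients form a regular M-matrix over the cones, singular or not, we prove that in exact arithmetic the algorithm never breaks down and converges to the minimal cone-preserving solution, for every positive parameter. Let $X$ and $Y$ be the minimal solutions of the equation and its dual. The convergence is quadratic if $I-XY$ is nonsingular, and otherwise the error after $k$ steps is of exact order $2^{-k}$. The real rational functions that can replace the Cayley transformation on all cones are exactly the nonzero constant multiples of nonconstant finite Blaschke products.

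**Keywords:** nonsymmetric algebraic Riccati equation, doubling transformation, proper cone, cross-positive matrix, critical case.

**AMS(MOS) Subject Classifications:** 15A24, 15B48, 65F45.

## 1 Introduction

We study the structure-preserving doubling algorithm (SDA) for the nonsymmetric algebraic Riccati equation (NARE) and its dual,

$$XCX-XD-AX+B=0, \tag{1.1}$$
$$YBY-YA-DY+C=0, \tag{1.2}$$

when nonnegativity is defined by general cones. The real coefficients $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{m\times n}$, $C\in\mathbb R^{n\times m}$, $D\in\mathbb R^{n\times n}$ are collected in

$$\mathcal K=\begin{bmatrix}D&-C\\-B&A\end{bmatrix},\qquad \mathcal H=\begin{bmatrix}D&-C\\B&-A\end{bmatrix}.$$

In the classical setting $\mathcal K$ is an M-matrix [7]. Other cones arise for fluid queues modulated by rational arrival processes [2], where $\mathcal K$ is singular, and for cone-preserving linear systems. For a positive stable $\mathcal K$ over two equal cones, Vladu and Rantzer [17] proved that (1.1) has a stabilizing cone-preserving solution.

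Guo, Lin and Xu [11] carried the doubling algorithms of control theory [1] over to (1.1). Their convergence theorem requires a Cayley parameter $\gamma$ for which certain initial matrices are nonpositive (conditions (3.7)–(3.8) in the preprint version). The iterates then increase to the minimal solutions. For an ordinary M-matrix every large $\gamma$ will do.

This theory was extended to irreducible singular M-matrices in [5, 9]. Regular singular M-matrices were treated in [8, 10, 14], assuming that $\mathcal H$ has only one independent null vector. The variants SDA-ss [4] and ADDA [18] start from other Möbius transformations. All these results bound the parameters from below in order to keep the signs, and the analysis of complex equations in [13] proceeds by comparison with that situation. For general coefficients, the convergence theorems in [12] take the absence of breakdown as a hypothesis.

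The sign conditions of [11] make sense over any cones, but already for circular cones they may fail for every $\gamma$, and monotonicity fails with them (Section 4). We ask whether the algorithm itself survives. For every regular M-matrix over proper cones, as defined below, we prove the following.

1. For every $\gamma>0$ the SDA is well defined (Theorem 3.1).
2. It converges to the minimal solutions $X$ and $Y$. The convergence is quadratic if $I-XY$ is nonsingular, and the error is of exact order $2^{-k}$ otherwise (Theorem 3.2). No irreducibility is needed, and $\mathcal H$ may have several Jordan blocks on the imaginary axis, also away from the origin.

We also determine all real rational starting transformations that work on all cones (Theorem 3.3). Up to a constant factor, the Cayley transformation of [11] is the only one of degree one. In particular, SDA-ss and ADDA with unequal parameters can diverge. For orthants, statements 1 and 2 remove both the restriction on $\gamma$ and the assumption on the null space from the results quoted above.

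The proofs use no sign property of the iterates. Instead we show that a breakdown would give a nonzero solution of two coupled Sylvester equations, each of which is a strict contraction for norms built from the cones.

We now fix the terminology. A cone is *proper* if it is closed, convex, pointed and has interior points. Let $\mathcal P_1\subset\mathbb R^n$ and $\mathcal P_2\subset\mathbb R^m$ be proper cones with duals $\mathcal P_1^*,\mathcal P_2^*$, and order $\mathbb R^{n+m}$ by $\mathcal P_1\times\mathcal P_2$. A vector is *nonnegative* if it lies in the relevant cone. A matrix is *nonnegative* if it maps the cone of its domain into the cone of its target. In both cases we write $\ge0$. Vectors of length $n+m$ are split as $x=(x_1;x_2)$.

We call $\mathcal K$ a *regular M-matrix over* $(\mathcal P_1,\mathcal P_2)$ if

$$B\ge0,\quad C\ge0,\quad e^{-tA}\ge0,\quad e^{-tD}\ge0\quad(t\ge0), \tag{1.3}$$

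and there are interior points $v_1$ of $\mathcal P_1$ and $v_2$ of $\mathcal P_2$ with

$$Dv_1\ge Cv_2,\qquad Av_2\ge Bv_1. \tag{1.4}$$

Condition (1.3) says that $-\mathcal K$ is cross-positive [16, 17]. Given (1.3), every positive stable $\mathcal K$ satisfies (1.4): take $v=\mathcal K^{-1}w$ with $w$ interior. For orthants we recover the regular M-matrices of [8]. We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb C_>$, $\mathbb C_<$ for the open right and left half-planes.

Section 2 describes the doubling transformation and the invariant subspaces of $\mathcal H$. Section 3 contains the convergence theory and its converse. Section 4 gives examples in closed form.

## 2 Doubling transformation and some basic results

From now on $\mathcal K$ is a regular M-matrix over $(\mathcal P_1,\mathcal P_2)$.

As in [3], we treat a pencil as a linear relation. Let $r=p/q$ be a nonconstant rational function, where $p,q$ are coprime real polynomials. Put

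$$\mathcal R(r)=\{(x,y):p(\mathcal H)x=q(\mathcal H)y\}=\{(q(\mathcal H)z,\,p(\mathcal H)z):z\in\mathbb C^{n+m}\}. \tag{2.1}$$

The two descriptions agree, and the dimension is $n+m$. Indeed, if $fp+gq=1$, then $z$ is recovered as $g(\mathcal H)x+f(\mathcal H)y$.

We say that $r$ has the *standard form* $(E,F,G,H)$ if $\mathcal R(r)$ is the set of all pairs with

$$y_1=Ex_1+Gy_2,\qquad x_2=Hx_1+Fy_2. \tag{2.2}$$

Equivalently, $p(\mathcal H)-\lambda q(\mathcal H)$ is left equivalent to the pencil

$$\begin{bmatrix}E&0\\-H&I\end{bmatrix}-\lambda\begin{bmatrix}I&-G\\0&F\end{bmatrix}$$

used in [11]. A standard form exists if and only if $(0,0)$ is the only pair in $\mathcal R(r)$ with $x_1=0$ and $y_2=0$. It is then unique and real. The doubling transformation of [11] reads as follows.

**Lemma 2.1.** *If $r$ has the standard form $(E,F,G,H)$ and $I-GH$ is nonsingular, then $r^2$ has the standard form*

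$$\begin{aligned}\widehat E&=E(I-GH)^{-1}E,&\widehat G&=G+E(I-GH)^{-1}GF,\\ \widehat F&=F(I-HG)^{-1}F,&\widehat H&=H+F(I-HG)^{-1}HE.\end{aligned} \tag{2.3}$$

*Proof.* Given $x_1$ and $y_2$, solve $u_1=Ex_1+Gu_2$, $u_2=Hu_1+Fy_2$ for $u$. Set $x_2=Hx_1+Fu_2$ and $y_1=Eu_1+Gy_2$. Then $(x,u)$ and $(u,y)$ lie in $\mathcal R(r)$, so $(x,y)\in\mathcal R(r^2)$. Eliminating $u$ gives (2.2) with the matrices (2.3). These pairs fill $\mathcal R(r^2)$ by dimension. ∎

The next lemma collects standard facts about cones.

**Lemma 2.2.** *Let $e^{-tA_0}\ge0$ and $e^{-tD_0}\ge0$ for $t\ge0$, and let $v$ be an interior point of the relevant cone.*

*(i) If $P(t),Q(t),W(t)$ are continuous and nonnegative, then a solution of $Z'=-A_0Z-ZD_0+PZ+ZQ+W$ with $Z(0)\ge0$ stays nonnegative.*

*(ii) For each $w$, the set $\{Z\ge0:Zv\le w\}$ is bounded.*

*(iii) If $A_0v\ge0$, then $e^{-tA_0}$ is bounded for $t\ge0$.*

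*Proof.* For (i), apply variation of constants. All Picard iterates of the resulting integral equation are nonnegative. For (ii), there is $c$ with $-cv\le x\le cv$ for all unit vectors $x$. Then $Zx$ lies in the bounded order interval $[-cw,cw]$. For (iii), use (ii) and $v-e^{-tA_0}v=\int_0^te^{-sA_0}A_0v\,ds\ge0$. ∎

Exchanging the two blocks preserves (1.3)–(1.4), interchanges (1.1) and (1.2), and replaces $\mathcal H$ by $-\mathcal H$. We refer to this as *duality*.

We construct the minimal solutions from the Riccati differential equation, which was studied for orthants in [6]. Their existence is known for orthants [8] and in the stable setting of [17].

**Theorem 2.1.** *Equations (1.1) and (1.2) have minimal nonnegative solutions $X$ and $Y$. Put $R=D-CX$ and $\Lambda=A-BY$.*

*(i) The solution of $Z'=ZCZ-ZD-AZ+B$, $Z(0)=0$, exists for all $t\ge0$ and tends to $X$.*

*(ii) The matrices $e^{-tR}$ and $e^{-t\Lambda}$ are bounded for $t\ge0$. They tend to zero if $\mathcal K$ is nonsingular.*

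*Proof.* The Picard argument of Lemma 2.2 applies locally from any nonnegative initial value. Hence $Z\ge0$ as long as $Z$ exists. The vector $w=v_2-Zv_1$ satisfies

$$w'=-Aw+ZCw+(Av_2-Bv_1)+Z(Dv_1-Cv_2),$$

so $w\ge0$. Thus $Z$ is bounded and exists for all $t\ge0$.

The derivative $W=Z'$ satisfies $W'=-AW-WD+ZCW+WCZ$ with $W(0)=B$, so $W\ge0$. Therefore $Z$ increases to a limit $X\ge0$, which solves (1.1) and satisfies $Xv_1\le v_2$. If $\widetilde X\ge0$ is any solution, then $\Delta=\widetilde X-Z$ satisfies

$$\Delta'=-A\Delta-\Delta D+\widetilde XC\Delta+\Delta CZ.$$

Hence $\Delta\ge0$, and $X$ is minimal.

Lemma 2.2(i) gives $e^{-tR}\ge0$. Since $Rv_1\ge Dv_1-Cv_2\ge0$, it is bounded.

In the same way $e^{-t\mathcal K}$ is nonnegative and bounded, so $(\mathcal K+\varepsilon I)^{-1}\ge0$ for $\varepsilon>0$. If $\mathcal K$ is nonsingular, then $\mathcal K^{-1}\ge0$, and we may choose the interior point $v$ so that $\mathcal Kv$ is interior. Then $(R-\delta I)v_1\ge0$ for some $\delta>0$, and $e^{-tR}\to0$. The statements on $Y$ and $\Lambda$ follow by duality. ∎

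The two Riccati equations say that

$$\mathcal H\begin{bmatrix}I\\X\end{bmatrix}=\begin{bmatrix}I\\X\end{bmatrix}R,\qquad \mathcal H\begin{bmatrix}Y\\I\end{bmatrix}=-\begin{bmatrix}Y\\I\end{bmatrix}\Lambda. \tag{2.4}$$

Suppose that $r$ has a standard form and that $S=r(R)$ and $T=(1/r)(-\Lambda)$ are defined. Insert the pairs $((a;Xa),(Sa;XSa))$ and $((YTc;Tc),(Yc;c))$ into (2.2). This gives the familiar identities (cf. [11])

$$E=(I-GX)S,\quad F=(I-HY)T,\quad X-H=FXS,\quad Y-G=EYT. \tag{2.5}$$

For singular $\mathcal K$ these identities do not prove convergence, and we need the structure of $\mathcal H$ on the imaginary axis. Let $\mathcal L_>,\mathcal L_0,\mathcal L_<\subset\mathbb C^{n+m}$ be the spectral subspaces of $\mathcal H$ for $\mathbb C_>$, $i\mathbb R$ and $\mathbb C_<$. On $\mathcal L_0$ write $\mathcal H=\Sigma+N$, with $\Sigma$ diagonalizable, $N$ nilpotent and $\Sigma N=N\Sigma$. Define

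$$\mathcal U=\{x:x_2=0\},\qquad\mathcal V=\{x:x_2=Xx_1\},\qquad\mathcal W=\{x:x_1=Yx_2\},$$
$$\mathcal U_0=\mathcal L_0\cap(\mathcal U+\mathcal L_<),\qquad\mathcal V_0=\mathcal L_0\cap\mathcal V,\qquad\mathcal W_0=\mathcal L_0\cap\mathcal W.$$

Note that $\mathbb C^{n+m}=\mathcal U\oplus\mathcal W$.

**Theorem 2.2.**

*(i) We have $\mathcal V=\mathcal L_>\oplus\mathcal V_0$, $\mathcal W=\mathcal L_<\oplus\mathcal W_0$ and $\mathcal L_0=\mathcal U_0\oplus\mathcal W_0$. Moreover, $N$ vanishes on $\mathcal V_0$ and on $\mathcal W_0$.*

*(ii) We have $N^2=0$ and $\mathcal V_0=\operatorname{range}N\oplus(\mathcal U_0\cap\ker N)$.*

*(iii) We have $\operatorname{range}N=\mathcal V\cap\mathcal W$. In particular, $N=0$ if and only if $I-XY$ is nonsingular.*

*Proof.* Put $\ell(x)=x_2-Xx_1$. If $a'=(D-CZ)a$, then $(a;Za)$ solves $x'=\mathcal Hx$. So $e^{t\mathcal H}\mathcal U$ is the graph of $Z(t)$, and Theorem 2.1(i) gives, as $t\to\infty$,

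$$u_t\in\mathcal U,\quad e^{t\mathcal H}u_t\text{ bounded}\quad\Longrightarrow\quad\ell(e^{t\mathcal H}u_t)\to0. \tag{2.6}$$

(i) By (2.4) and Theorem 2.1(ii), we have $\mathcal V\subset\mathcal L_>\oplus\mathcal L_0$ and $\mathcal W\subset\mathcal L_<\oplus\mathcal L_0$, and $N$ vanishes on $\mathcal V_0$ and $\mathcal W_0$.

Let $x\in\mathcal L_>$, and write $e^{-t\mathcal H}x=u_t+w_t$ with $u_t\in\mathcal U$ and $w_t\in\mathcal W$. Then $w_t\to0$. Since $e^{t\mathcal H}$ is bounded on $\mathcal W$, we get $e^{t\mathcal H}u_t\to x$, and (2.6) gives $x\in\mathcal V$. Thus $\mathcal L_>\subset\mathcal V$, and by duality $\mathcal L_<\subset\mathcal W$. This proves the first two decompositions. The third follows from $\mathbb C^{n+m}=(\mathcal U\oplus\mathcal L_<)\oplus\mathcal W_0$. Counting dimensions, we also find $\dim\mathcal U_0=\dim\mathcal V_0$.

(ii) There is a unique linear map

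$$\psi:\mathcal U_0\to\mathcal L_<\quad\text{with}\quad u+\psi u\in\mathcal U. \tag{2.7}$$

We claim that

$$u_t\in\mathcal U_0\text{ bounded},\quad e^{tN}u_t\to z\quad\Longrightarrow\quad z\in\mathcal V_0. \tag{2.8}$$

Indeed, $e^{t\mathcal H}(u_t+\psi u_t)=e^{t\Sigma}z+o(1)$, so $\ell(e^{t\Sigma}z)\to0$ by (2.6). The bounded group $e^{t\Sigma}$ tends to $I$ along some sequence $t_j\to\infty$. Hence $\ell(z)=0$.

Suppose that $N^{s+1}=0$ and $N^sx\ne0$ for some $s\ge2$. Write $x=u+w$ and $Nx=\tilde u+\tilde w$ according to $\mathcal L_0=\mathcal U_0\oplus\mathcal W_0$. Since $Nw=N\tilde w=0$,

$$e^{tN}\Big(\frac st u-\tilde u\Big)=\sum_{j=0}^{s-1}\frac{s-j}{j!}\,t^{j-1}N^jx-\frac st w+\tilde w.$$

After division by $t^{s-2}$, the right side tends to a vector $z$ with $Nz=N^sx/(s-1)!\ne0$. But (2.8) gives $z\in\mathcal V_0\subset\ker N$. This contradiction shows that $N^2=0$.

Taking $u_t=u/t$ in (2.8) gives $\operatorname{range}N=N\mathcal U_0\subset\mathcal V_0$. Taking $u_t$ constant gives $\mathcal U_0\cap\ker N\subset\mathcal V_0$. By duality $\operatorname{range}N\subset\mathcal W_0$, so these two subspaces of $\mathcal V_0$ meet only in zero. Their dimensions add up to $\dim\mathcal U_0=\dim\mathcal V_0$.

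(iii) By (i), $\mathcal V\cap\mathcal W=\mathcal V_0\cap\mathcal W_0$. This equals $\operatorname{range}N$ by (ii), because $\operatorname{range}N\subset\mathcal W_0$ and $\mathcal U_0\cap\mathcal W_0=\{0\}$. Finally, $(Yc;c)\in\mathcal V$ if and only if $c=XYc$. ∎

**Remark 2.1.** For orthants, with a one-dimensional null space and nonzero drift, the nonsingularity of $I-XY$ is the main result of [14].

The last lemma replaces the sign conditions of [11]. It uses the classical principle that a positive operator keeps its norm when it acts on Hilbert-space-valued functions. Call a complex square matrix $\Theta$ *admissible* if $\Theta+\Theta^*$ is positive semidefinite and all eigenvalues of $\Theta$ lie in $\mathbb C_>$.

**Lemma 2.3.** *Let $\Theta_1,\Theta_2\in\mathbb C^{d\times d}$ be admissible. If $U\in\mathbb C^{n\times d}$ and $V\in\mathbb C^{m\times d}$ satisfy*

$$DU+U\Theta_1=CV,\qquad AV+V\Theta_2=BU, \tag{2.9}$$

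*then $U=0$ and $V=0$.*

*Proof.* For $z\neq0$, the function $\|e^{-t\Theta_i}z\|^2$ is nonincreasing, real analytic, and tends to zero. So it is strictly decreasing, and $\|e^{-t\Theta_i}\|<1$ for all $t>0$.

The set $\mathcal B_i=\{y\in\mathcal P_i^*:y^Tv_i=1\}$ is a compact base of $\mathcal P_i^*$ and spans the whole space. Hence

$$\nu_1(U)=\max_{y\in\mathcal B_1}\|y^TU\|,\qquad\nu_2(V)=\max_{y\in\mathcal B_2}\|y^TV\|$$

are norms, and $\|y^TV\|\le\nu_2(V)\,y^Tv_2$ for all $y\in\mathcal P_2^*$.

Since $Dv_1\ge0$, the matrix $e^{-tD}$ is bounded. The first equation of (2.9) therefore gives

$$U=\int_0^\infty e^{-tD}CVe^{-t\Theta_1}\,dt.$$

Choose $y\in\mathcal B_1$ attaining $\nu_1(U)$, and put $f(t)=y^Te^{-tD}Cv_2\ge0$. By (1.4),

$$\int_0^sf(t)\,dt\le\int_0^sy^Te^{-tD}Dv_1\,dt=1-y^Te^{-sD}v_1\le1.$$

As $(e^{-tD}C)^Ty\in\mathcal P_2^*$, we obtain

$$\nu_1(U)\le c_1\nu_2(V),\qquad c_1=\int_0^\infty f(t)\,\|e^{-t\Theta_1}\|\,dt<1.$$

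In the same way $\nu_2(V)\le c_2\nu_1(U)$ with $c_2<1$. Thus $U=0$ and $V=0$. ∎

## 3 SDA algorithm for solving NARE over cones

We treat the Cayley transformation as the case $d=1$ of a real finite Blaschke product

$$b(z)=\prod_{j=1}^d\frac{z-\gamma_j}{z+\bar\gamma_j},\qquad d\ge1,\quad\gamma_j\in\mathbb C_>, \tag{3.1}$$

where nonreal zeros occur in conjugate pairs. Then $b(-z)=1/b(z)$, $|b|<1$ on $\mathbb C_>$, and $|b|=1$ on $i\mathbb R$. Every power of $b$ is again of the form (3.1).

**Algorithm SDA($r$).** *Let $(E_0,F_0,G_0,H_0)$ be the standard form of $r$. For $k=0,1,\dots$ compute*

$$\begin{aligned}E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,&G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,&H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.\end{aligned}$$

The algorithm is *well defined* if the initial standard form and all the inverses exist. For $r(z)=(z-\gamma)/(z+\gamma)$ it is the SDA of [11], with

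$$\begin{bmatrix}E_0&-G_0\\-H_0&F_0\end{bmatrix}=I-2\gamma(\mathcal K+\gamma I)^{-1}.$$

Given (3.1), let $\theta\in\mathbb R^d$ have the entries $\theta_j=\sqrt{2\operatorname{Re}\gamma_j}$. Let $\Theta$ be upper triangular, with $\Theta_{jj}=\bar\gamma_j$ and $\Theta_{ij}=\theta_i\theta_j$ for $i<j$. Then $\Theta+\Theta^*=\theta\theta^T$, so $\Theta$ and $\Theta^*$ are admissible. This is the classical triangular realization of an all-pass function, associated with the Takenaka–Malmquist basis. That basis was used for symmetric Riccati equations in [15].

**Lemma 3.1.** *For every $(x,y)\in\mathcal R(b)$ there are $U\in\mathbb C^{n\times d}$ and $V\in\mathbb C^{m\times d}$ such that*

$$\begin{aligned}DU+U\Theta&=CV+x_1\theta^T,&\qquad y_1&=x_1-U\theta,\\AV+V\Theta^*&=BU-y_2\theta^T,&x_2&=y_2+V\theta.\end{aligned} \tag{3.2}$$

*Proof.* With $z$ as in (2.1), put

$$x^{(j)}=\prod_{i\le j}(\mathcal H-\gamma_iI)\prod_{i>j}(\mathcal H+\bar\gamma_iI)\,z,\qquad w^{(j)}=x^{(j-1)}-x^{(j)}.$$

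Then $x^{(0)}=x$, $x^{(d)}=y$, and $(\mathcal H-\gamma_jI)x^{(j-1)}=(\mathcal H+\bar\gamma_jI)x^{(j)}$. The last equation can be written in two ways:

$$\mathcal Hw^{(j)}=\theta_j^2\Big(x-\sum_{i<j}w^{(i)}\Big)-\bar\gamma_jw^{(j)}=\theta_j^2\Big(y+\sum_{i>j}w^{(i)}\Big)+\gamma_jw^{(j)}.$$

Let the $j$th columns of $U$ and $V$ be $w_1^{(j)}/\theta_j$ and $w_2^{(j)}/\theta_j$. The upper block of the first expression and the lower block of the second give the two Sylvester equations. The other two equations express $\sum_jw^{(j)}=x-y$. ∎

We can now prove the main results.

**Theorem 3.1.** *Let $\mathcal K$ be a regular M-matrix over proper cones, and let $b$ be of the form (3.1). Then SDA($b$) is well defined, $(E_k,F_k,G_k,H_k)$ is the standard form of $b^{2^k}$, and*

$$\rho(G_kH_k)<1,\qquad k=0,1,2,\dots.$$

*In particular, this holds for the SDA of [11] with any $\gamma>0$.*

*Proof.* By Lemma 2.1 and induction, it suffices to show that every product (3.1) has a standard form with $\rho(GH)<1$.

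Let $(x,y)\in\mathcal R(b)$ with $x_1=0$ and $y_2=0$. Lemma 2.3 gives $U=0$ and $V=0$ in (3.2), so $x=y=0$. Hence the standard form exists.

Now let $a=\zeta GHa$ with $|\zeta|\le1$. We must show that $a=0$. Put $c=Ha$. Let $(U,V)$ be given by Lemma 3.1 for the pair with $(x_1,y_2)=(0,c)$, and let $(\widetilde U,\widetilde V)$ be given by it for the pair with $(x_1,y_2)=(a,0)$. By (2.2) and (3.2),

$$a=\zeta Gc=-\zeta U\theta,\qquad c=Ha=\widetilde V\theta.$$

Substitute these expressions into the four Sylvester equations. They then say that $[U\ \ \widetilde U]$ and $[V\ \ \widetilde V]$ satisfy (2.9) with

$$\Theta_1=\begin{bmatrix}\Theta&\zeta\theta\theta^T\\0&\Theta\end{bmatrix},\qquad\Theta_2=\begin{bmatrix}\Theta^*&0\\\theta\theta^T&\Theta^*\end{bmatrix}.$$

Both matrices have their eigenvalues in $\mathbb C_>$, and

$$\Theta_1+\Theta_1^*=\begin{bmatrix}1&\zeta\\\bar\zeta&1\end{bmatrix}\otimes\theta\theta^T,\qquad\Theta_2+\Theta_2^*=\begin{bmatrix}1&1\\1&1\end{bmatrix}\otimes\theta\theta^T$$

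are positive semidefinite. Lemma 2.3 gives $U=0$, and so $a=0$. ∎

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, $H_k\to X$ and $G_k\to Y$. More precisely:*

*(i) If $I-XY$ is nonsingular, then $\|X-H_k\|+\|Y-G_k\|=O(\tau^{2^k})$ for some $\tau<1$.*

*(ii) If $I-XY$ is singular, then there are $c_1,c_2>0$ such that, for all large $k$, both $\|X-H_k\|$ and $\|Y-G_k\|$ lie between $c_12^{-k}$ and $c_22^{-k}$.*

*Proof.* Since $b(-z)=1/b(z)$, duality interchanges $G_k$ and $H_k$. So we consider only $H_k$. Put $l=2^k$ and $\Gamma_k=\{x:x_2=H_kx_1\}$. By Theorem 3.1 and (2.2),

$$(x,u)\in\mathcal R(b^l),\quad u\in\mathcal U\quad\Longrightarrow\quad x\in\Gamma_k. \tag{3.3}$$

Let $\Psi=b(\mathcal H)$ on $\mathcal L_>$, and let $\Phi=(1/b)(\mathcal H)$ on $\mathcal L_0\oplus\mathcal L_<$. All pairs $(x,\Psi^lx)$ and $(\Phi^ly,y)$ belong to $\mathcal R(b^l)$. Choose $\tau<1$ larger than the spectral radii of $\Psi$ and of $\Phi|_{\mathcal L_<}$.

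On $\mathcal L_0$ we have $N^2=0$, and therefore

$$\Phi^l=\Phi_0^l\,(I+l\widetilde N),\qquad\Phi_0=b(\Sigma)^{-1},\quad\widetilde N=g(\Sigma)N,\quad g=-b'/b. \tag{3.4}$$

All positive and negative powers of $\Phi_0$ are uniformly bounded. For real $\omega$,

$$g(i\omega)=\sum_{j=1}^d\frac{2\operatorname{Re}\gamma_j}{|i\omega-\gamma_j|^2}>0.$$

So $g(\Sigma)$ is nonsingular. Since it commutes with $N$, the matrices $\widetilde N$ and $N$ have the same range and the same kernel. By Theorem 2.2(i), $\widetilde N\mathcal U_0=\operatorname{range}N$, and the powers of $\Phi$ are bounded on $\mathcal W$.

*Upper bounds.* We approximate each fixed $x\in\mathcal V=\mathcal L_>\oplus\mathcal V_0$ by vectors of $\Gamma_k$.

If $x\in\mathcal L_>$, write $\Psi^lx=u+w$ with $u\in\mathcal U$ and $w\in\mathcal W$. Then $w=O(\tau^l)$ and $(x-\Phi^lw,u)\in\mathcal R(b^l)$. By (3.3), $\Gamma_k$ contains $x-\Phi^lw=x+O(\tau^l)$.

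If $x\in\mathcal V_0$, then $\Phi_0^{-l}x$ is a bounded sequence in $\mathcal V_0$. By Theorem 2.2(ii) we can write

$$\Phi_0^{-l}x=\widetilde Nu+\tilde u,\qquad u\in\mathcal U_0,\quad\tilde u\in\mathcal U_0\cap\ker N,$$

with $u$ and $\tilde u$ bounded in $l$. If $N=0$ we take $u=0$. Put $y=u/l+\tilde u$. By (2.7), (3.3) and (3.4), $\Gamma_k$ contains

$$\Phi^l(y+\psi y)=x+l^{-1}\Phi_0^lu+O(\tau^l).$$

Let $\varepsilon_k=\tau^l$ if $N=0$, and $\varepsilon_k=1/l$ otherwise. Applying the above to the columns of $\begin{bmatrix}I\\X\end{bmatrix}$ gives

$$H_k\big(I+O(\varepsilon_k)\big)=X+O(\varepsilon_k).$$

Hence $H_k-X=O(\varepsilon_k)$. By Theorem 2.2(iii), this proves (i) and the upper bound in (ii).

*Lower bound.* Let $N\ne0$, and fix $u\in\mathcal U_0$ with $Nu\neq0$. The vectors

$$x^{(k)}=l^{-1}\Phi^l(u+\psi u)=\Phi_0^l\widetilde Nu+l^{-1}\Phi_0^lu+O(\tau^l)$$

are bounded and lie in $\Gamma_k$. The first term belongs to $\operatorname{range}N\subset\mathcal V$. With $\ell(x)=x_2-Xx_1$ as before, we get

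$$(H_k-X)x_1^{(k)}=\ell(x^{(k)})=l^{-1}\ell(\Phi_0^lu)+O(\tau^l).$$

The kernel of $\ell$ on $\mathcal L_0$ is $\mathcal V_0\subset\ker N$. So there is $c>0$ with $\|\ell(z)\|\ge c\|Nz\|$ on $\mathcal L_0$. Since $\|N\Phi_0^lu\|=\|\Phi_0^lNu\|$ is bounded away from zero, the lower bound follows. ∎

**Corollary 3.1.** *Suppose in addition that $\mathcal K$ is nonsingular, and put $S=b(R)$ and $T=b(\Lambda)$. Then $E_k\to0$, $F_k\to0$, and*

$$\limsup_{k\to\infty}\big(\|X-H_k\|+\|Y-G_k\|\big)^{1/2^k}\le\rho(S)\rho(T)<1.$$

*Proof.* Theorem 2.1(ii) gives $\rho(S)<1$ and $\rho(T)<1$. The sequences $G_k$ and $H_k$ are bounded by Theorem 3.2. Now apply (2.5) to $b^{2^k}$. ∎

We turn to the converse. Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and let $\mathcal P_\circ=\{(s,z):|z|\le s\}$ be the circular cone, which is self-dual. For $a\in\mathbb R$ and $c\in\mathbb C$, let $[a,c]$ denote the real $3\times3$ matrix of the map $(s,z)\mapsto(as,cz)$. Then

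$$[a,c]\ge0\iff|c|\le a. \tag{3.5}$$

In particular, $D_\lambda=[\operatorname{Re}\lambda,\lambda]$ satisfies $e^{-tD_\lambda}\ge0$ for every $\lambda\in\mathbb C$.

**Theorem 3.3.** *For a nonconstant real rational function $r$, the following statements are equivalent.*

*(a) For every regular M-matrix over any proper cones, SDA($r$) is well defined and $H_k\to X$.*

*(b) The same holds for every nonsingular regular M-matrix over $(\mathcal P_\circ,\mathcal P_\circ)$.*

*(c) $r=cb$, where $c\ne0$ is real and $b$ is of the form (3.1).*

*Moreover, if $|r|$ is not constant on $i\mathbb R$, then there are matrices $\mathcal K$ as in (b), of arbitrarily small norm, for which SDA($r$) is well defined and $\|H_k\|\to\infty$.*

*Proof.* Multiplying $r$ by $c$ changes its standard form to $(cE,c^{-1}F,G,H)$ and leaves all $G_k,H_k$ unchanged. So (c) implies (a) by Theorems 3.1 and 3.2. Clearly (a) implies (b).

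For $\lambda,\mu\in\mathbb C_>$ and $\eta>0$, consider

$$D=D_\lambda,\quad A=D_\mu,\quad B=\eta\,ee^T,\quad C=0,\qquad e=(1,1,0)^T. \tag{3.6}$$

Then (1.3) holds and $\mathcal K$ is positive stable, so $\mathcal K$ is as in (b). Here $Y=0$, $R=D$, $\Lambda=A$, and $AX+XD=B$.

Since $\mathcal H$ is block triangular, $r=p/q$ has a standard form exactly when $q(D)$ and $p(-A)$ are nonsingular. In that case (2.5) gives $G_0=0$. Hence all $G_k$ vanish, no breakdown occurs, and $X-H_k=T^{2^k}XS^{2^k}$. The vector $\xi=(0,1,-i)^T$ satisfies $D\xi=\lambda\xi$, $\xi^*A=\mu\xi^*$ and $\xi^*B\xi=\eta$. Therefore

$$\xi^*(X-H_k)\xi=\frac{\eta}{\lambda+\mu}\left(\frac{r(\lambda)}{r(-\mu)}\right)^{2^k}. \tag{3.7}$$

Assume (b). Then $|r(\lambda)|<|r(-\mu)|$ for all $\lambda,\mu\in\mathbb C_>$, so

$$0<c_0:=\sup_{\mathbb C_>}|r|\le\inf_{\mathbb C_<}|r|<\infty.$$

By continuity $|r|=c_0$ on $i\mathbb R$. Thus $r/c_0$ is a nonconstant rational inner function of $\mathbb C_>$, that is, a finite Blaschke product times a unimodular constant. Since $r$ is real, (c) follows.

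Finally, suppose that $|r|$ is not constant on $i\mathbb R$. As $|r(i\omega)|^2$ is rational in $\omega$, there are arbitrarily small real $\omega,\omega'$ with $0<|r(i\omega')|<|r(i\omega)|<\infty$. Take $\lambda=\delta+i\omega$ and $\mu=\delta-i\omega'$, with $\delta,\eta>0$ small and $q(\delta)p(-\delta)\ne0$. Then the algorithm is well defined, and the modulus of (3.7) tends to infinity. ∎

**Remark 3.1.** ADDA [18] uses $r(z)=(z-\beta)/(z+\alpha)$ with $\alpha,\beta>0$, and SDA-ss [4] uses $r(z)=1-z/\beta$. The last assertion of Theorem 3.3 applies to SDA-ss, and to ADDA whenever $\alpha\ne\beta$. So over general cones it is not enough to take their parameters large compared with $\|\mathcal K\|$.

**Remark 3.2.** All statements concern exact arithmetic, and the constants in Theorem 3.2 depend on $\mathcal K$ and $b$. We make no claim about rounding errors, or about singular matrices that violate (1.4).

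## 4 Examples

Throughout this section $\mathcal P_1=\mathcal P_2=\mathcal P_\circ$, $b(z)=(z-\gamma)/(z+\gamma)$ with $\gamma>0$, and $l=2^k$. The first two examples use

$$D=D_{\kappa+i\omega},\quad A=D_{\kappa-i\omega},\quad B=C=I,\qquad\kappa\ge1,\quad\omega\ne0. \tag{4.1}$$

Condition (1.4) holds with $v_1=v_2=(1,0,0)^T$. Since $A+D=2\kappa I$, Theorem 2.1(i) gives $X=Y=\chi I$, where $\chi=\kappa-\sigma$ and $\sigma=\sqrt{\kappa^2-1}$. All iterates have the form $[a,c]$.

**Example 4.1.** Let $\kappa>1$, so that $\mathcal K$ is nonsingular. Put

$$\pi_s=|b(\sigma+is)|^2=1-\frac{4\gamma\sigma}{(\gamma+\sigma)^2+s^2},\qquad\varepsilon_s=\frac{\chi(1-\chi^2)\pi_s^l}{1-\chi^2\pi_s^l}.$$

From (2.5) we get $X-H_k=Y-G_k=[\varepsilon_0,\varepsilon_\omega]$. The two components of $E_k$ have moduli

$$\frac{(1-\chi^2)\pi_s^{l/2}}{1-\chi^2\pi_s^l},\qquad s=0,\ \omega.$$

Since $\pi_\omega>\pi_0$, (3.5) shows that none of the relations $E_k\ge0$, $E_k\le0$, $H_k\le X$ holds, for any $k$ or any $\gamma$. So both the sign conditions and the monotone bounds of [11] fail for every parameter. The algorithm nevertheless converges quadratically.

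**Example 4.2.** Let $\kappa=1$. Then $X=Y=I$, and $\mathcal H$ has Jordan blocks of size two at $0$, $i\omega$ and $-i\omega$. For ordinary regular M-matrices, by contrast, zero is the only possible imaginary eigenvalue of $\mathcal H$. Formulas (3.3) and (3.4) give

$$X-H_k=\left[\frac{\gamma}{\gamma+2l},\ \frac{\gamma^2+\omega^2}{\gamma^2+\omega^2+2l\gamma}\right].$$

The error is of exact order $2^{-k}$, as Theorem 3.2(ii) asserts. Again $H_k\le X$ fails for all $k$ and $\gamma$.

**Example 4.3.** In (3.6) take $\lambda=0.05+i$, $\mu=0.05$ and $\eta=1$. All diagonal entries of $\mathcal K$ equal $0.05$. For ADDA with $\alpha=2$ and $\beta=1$, the ratio $r(\lambda)/r(-\mu)$ in (3.7) has modulus about $1.12$, so the iterates diverge. For the SDA with $\gamma=1$, Corollary 3.1 applies with $\rho(S)\rho(T)\approx0.86$.
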